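\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\cavg}{\mathsf{Cov}^{\mathsf{avg}}}
\newcommand{\poly}{\mathrm{poly}}
\allowdisplaybreaks

\title{Learning Restricted Boltzmann Machines with Arbitrary External Fields from an Optimal Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant factor, the sample complexity of structure learning for locally consistent Restricted Boltzmann Machines (RBMs) with arbitrary external fields. With $n$ observed variables, minimum edge weight $\alpha\le1$, width $\lambda\ge2\alpha$ and failure probability $\zeta$, it is
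\[
\Theta\big(e^{8\lambda}\alpha^{-4}\log(n/\zeta)\big),
\]
and this rate is attained in time $\widetilde O_{\alpha,\lambda}(n^2)$. The nearly quadratic time algorithm of Goel \cite{goel19} has a sample bound that is doubly exponential in $\lambda$ and exponential in $1/\alpha$. Our algorithm keeps a multiplicative weight for each potential neighbor and draws the next conditioning variable at random from these weights, which removes the union bound over conditioning sets. We also show that quadratic time is not needed: a second algorithm runs in time $O_{\alpha,\lambda}(n^{1.59})$ using $\poly(e^\lambda/\alpha)\log n$ samples.
\end{abstract}

\section{Introduction}
The graph of an undirected graphical model records which variables interact directly, and \emph{structure learning} is the task of recovering it from samples. For fully observed Ising models, this can be done in nearly quadratic time with a sample size that is logarithmic in the dimension and singly exponential in the width. Latent variables make the task harder, because summing them out creates interactions of high order among the variables that remain.

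A basic model with latent variables is the Restricted Boltzmann Machine (RBM). It has observed variables $X\in\{\pm1\}^n$ and latent variables $Y\in\{\pm1\}^m$, with joint law
\begin{equation}\label{eq:rbm}
\Pr[X=x,Y=y]\propto\exp(x^TJy+h^Tx+g^Ty).
\end{equation}
Bresler, Koehler and Moitra \cite{bkm} showed that learning general RBMs is as hard as learning sparse parities with noise, and gave a nearly quadratic time algorithm for the case $J,h,g\ge0$. Goel \cite{goel19,goel20} extended the positive result to arbitrary external fields $h,g$ and to \emph{locally consistent} $J$, in which no column has entries of both signs.

Let $\alpha$ be a lower bound on the magnitude of the non-zero weights, and let the \emph{width} $\lambda$ bound the total absolute weight and field at each node. The main theorem of \cite{goel19} recovers all Markov blankets in time $\widetilde O_{\alpha,\lambda}(n^2)$, with a sample bound of order at least $4^{T}\log n$, where $T=32e^{24\lambda}\alpha^{-4}$. That paper asks for a better dependence on $\alpha$ and $\lambda$. Here we find the best possible one.

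\paragraph{Our Results.}
Our starting point is a structural bound that holds under every conditioning.

\begin{lemma}[Informal version of Lemma \ref{lem:odds}]
If two observed nodes of a locally consistent RBM have a common latent neighbor, then their log odds ratio, given the values of any other observed nodes, is at least $4\alpha^2/\cosh^2\lambda$.
\end{lemma}

Our main contribution is an algorithm that uses this bound with only a constant factor loss.

\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:lower}]
The Markov blankets of all observed variables of a locally consistent RBM with arbitrary external fields can be recovered with probability $1-\zeta$ from $O(e^{8\lambda}\alpha^{-4}\log(n/\zeta))$ samples in time $\widetilde O_{\alpha,\lambda}(n^2)$.\footnote{Subscripts list the parameters on which a hidden constant may depend, and a tilde hides powers of $\log(n/\zeta)$.} For every $\alpha\le1$, $\lambda\ge2\alpha$, $n\ge2$ and $\zeta\le1/4$, any algorithm needs $\Omega(e^{8\lambda}\alpha^{-4}\log(n/\zeta))$ samples.
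\end{theorem}

The lower bound uses only non-negative weights and fields. Hence the same rate is optimal for the class of \cite{bkm}, and allowing arbitrary fields costs at most a constant factor in samples. We also improve the dependence of the running time on the dimension.

\begin{theorem}[Informal version of Theorem \ref{thm:fast}]
The same Markov blankets can be recovered from $\poly(e^\lambda/\alpha)\log(n/\zeta)$ samples in time $\widetilde O_{\alpha,\lambda}(n^{1.59})$.
\end{theorem}

In both running times, the factor multiplying the power of $n$ is polynomial in $e^\lambda/\alpha$ and $\log(n/\zeta)$. There is also an additive term that does not depend on $n$. It comes from an exhaustive search used when $n$ is bounded in terms of $\alpha,\lambda$, and it is very large (triply exponential in $\lambda$). Theorem \ref{thm:main}(a) avoids this term by taking extra samples, whose number is doubly exponential in $\lambda$ but independent of $n$ and $\zeta$.

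\paragraph{Our Techniques.}
The greedy algorithms of \cite{bresler15,goel19} grow a conditioning set $S$ for each node $u$. Their analysis needs accurate estimates for all sets of the final size, so the cost of $\log n$ is paid at least $|S|$ times. Using fresh samples at each step has the same cost if each step must be reliable.

We use a fresh batch at each step, but each batch is too small to be reliable. Every node $v$ accumulates evidence of dependence on $u$ in a multiplicative weight. The weight of a true neighbor grows at a fixed rate whatever $S$ is, so one martingale bound covers the entire run. The total weight can grow quickly only if a node drawn from the weights has a large conditional covariance with $u$. We add exactly such a random node to $S$. Since $X_u$ has bounded variance, these covariances are small on average over the run. A neighbor that was never added would therefore end up with more than the total weight, which is impossible.

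\paragraph{Related Work.}
For Ising models, Bresler \cite{bresler15} introduced the scheme of growing a conditioning set and then pruning it. Singly exponential sample bounds followed in \cite{vmlc,km}, and lower bounds were given in \cite{sw}. For ferromagnetic RBMs with consistent fields, the sample bound of \cite{bkm} is exponential in the two-hop degree. For RBMs with general signs and a non-degeneracy condition, Goel, Klivans and Koehler \cite{gkk} use polynomial regression, and Bresler and Buhai \cite{bb} exploit sparsity of the latent layer. In both, the exponent of $n$ in the running time grows with the parameters of the model.

Several of our tools are borrowed. The structural lemma sharpens the covariance bound of \cite{goel19} using a closure property from \cite{kr}. Our scores are betting martingales \cite{shafer} built from concordant and discordant pairs, as in Kendall's rank correlation. The potential argument is in the style of exponential weights \cite{fs}, which \cite{km} used to fit the coefficients of a fully observed model. That conditioning on random coordinates reduces average covariance is the idea of the pinning lemma \cite{montanari,rt}. Our exhaustive search tests products of regression residuals, as in \cite{sp}. The subquadratic algorithm rests on the correlation search of Valiant \cite{valiant} and of Karppa, Kaski and Kohonen \cite{kkk}; applying such a search to Ising models was suggested in \cite{bresler15}.

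\section{Preliminaries}
We work with the class of models from \cite{goel19}.

\begin{definition}
The RBM \eqref{eq:rbm} is $(\alpha,\lambda)$-locally consistent if:
\begin{itemize}
\item each column of $J$ is entrywise non-negative or entrywise non-positive;
\item each non-zero entry of $J$ has absolute value at least $\alpha$;
\item $|h_i|+\sum_j|J_{ij}|\le\lambda$ for every $i\in[n]$, and $|g_j|+\sum_i|J_{ij}|\le\lambda$ for every $j\in[m]$.
\end{itemize}
\end{definition}

The two-hop neighborhood of $u\in[n]$ is $N_2(u)=\{v\ne u: J_{uj}J_{vj}\ne0\text{ for some }j\}$. Given $\alpha,\lambda$ and independent samples of $X$, we want to output every $N_2(u)$ with probability at least $1-\zeta$. We assume $n\ge2$ and $\zeta\le1/4$. We also assume $\lambda\ge2\alpha$, since otherwise every $N_2(u)$ is empty. Arithmetic operations have unit cost. Throughout,
\[
q=\frac1{\cosh^2\lambda},\qquad \theta=\alpha^2q,\qquad \kappa=\theta^2q^2=\frac{\alpha^4}{\cosh^8\lambda},\qquad \ell=\log\frac{4n}{\zeta},\qquad\delta=e^{-4\ell}.
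\]
Thus $\ell/\kappa=\Theta(e^{8\lambda}\alpha^{-4}\log(n/\zeta))$. Since $\cosh\lambda\ge1+\lambda^2/2\ge\sqrt2\lambda$, we have
\begin{equation}\label{eq:theta}
\theta\le1/8\qquad\text{and hence}\qquad e^{-4\theta}\le1-3\theta.
\end{equation}

\paragraph{Remark.} Negating a column of $J$ together with the corresponding $g_j$ does not change the law of $X$. As in \cite{goel19}, we therefore take $J\ge0$.

\medskip
Summing out $Y$ gives $\Pr[X=x]\propto e^{f(x)}$, where
\[
f(x)=h^Tx+\sum_j\log\cosh\Big(g_j+\sum_iJ_{ij}x_i\Big).
\]
It follows that $\E[X_u\mid X_{[n]\setminus\{u\}}]=\tanh F_u(X)$, where
\begin{equation}\label{eq:field}
F_u(x)=h_u+\frac12\sum_j\int_{-J_{uj}}^{J_{uj}}\tanh\Big(t+g_j+\sum_{i\ne u}J_{ij}x_i\Big)\,dt.
\end{equation}
We have $|F_u|\le\lambda$, so the variance of $X_u$ given any other observed variables is at least $1-\tanh^2\lambda=q$. Also, $F_u$ depends only on the coordinates in $N_2(u)$. So $X_u$ and $X_v$ are independent given $X_S$ whenever $N_2(u)\subseteq S\subseteq[n]\setminus\{u,v\}$.

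\section{Conditional Odds Ratio}
For distinct $u,v$ and $S\subseteq[n]\setminus\{u,v\}$, let $\cov(u,v|x_S)$ be the covariance of $X_u$ and $X_v$ given $X_S=x_S$. Let $\cavg(u,v|S)$ be its expectation over $X_S$. The key lemma of \cite{goel19} bounds this covariance below by $\alpha^2e^{-12\lambda}$ when $v\in N_2(u)$. We need a multiplicative version, which compares the signal with the variance of its estimate.

\begin{lemma}\label{lem:odds}
Fix $u,v,S$ and $x_S$. Let $P_{ab}=\Pr[X_u=a,X_v=b\mid X_S=x_S]$, and let $\sigma_u^2,\sigma_v^2$ be the conditional variances of $X_u,X_v$. Then
\[
\cov(u,v|x_S)=4(P_{++}P_{--}-P_{+-}P_{-+})\ge0,\qquad P_{++}P_{--}\ge\frac{\sigma_u^2\sigma_v^2}{16}\ge\frac{q^2}{16}.
\]
If $v\in N_2(u)$, then also
\[
P_{++}P_{--}\ge e^{4\theta}P_{+-}P_{-+},\qquad \cov(u,v|x_S)\ge\tfrac34\theta\sigma_u^2\sigma_v^2\ge\tfrac34\theta q^2.
\]
\end{lemma}
\begin{proof}
A positive function $p$ on a hypercube is \emph{log-supermodular} if $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$ for all $x,y$. Fixing coordinates clearly preserves this property. So does summing over coordinates \cite[Proposition 3.2]{kr}.

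View $f$ as a smooth function on $[-1,1]^n$. For $i\ne i'$,
\[
\partial_i\partial_{i'}f(x)=\sum_j\frac{J_{ij}J_{i'j}}{\cosh^2(g_j+\sum_kJ_{kj}x_k)}\ge q\sum_jJ_{ij}J_{i'j}.
\]
Put $\theta'=\theta$ if $v\in N_2(u)$ and $\theta'=0$ otherwise. All mixed second derivatives of $f(x)-\theta'x_ux_v$ are non-negative, so its exponential is log-supermodular. Fix $x_S$ and sum over the coordinates outside $S\cup\{u,v\}$. We find that $(a,b)\mapsto e^{-\theta'ab}P_{ab}$ is log-supermodular, that is,
\[
P_{++}P_{--}\ge e^{4\theta'}P_{+-}P_{-+}.
\]

In any $2\times2$ probability table, each diagonal entry exceeds the product of its two marginals by $P_{++}P_{--}-P_{+-}P_{-+}$, and the covariance is four times this quantity. We have just shown that it is non-negative. So $P_{++}P_{--}$ is at least the product of all four marginals, which is $\sigma_u^2\sigma_v^2/16$. Finally, for $v\in N_2(u)$ the covariance is at least $4(1-e^{-4\theta})P_{++}P_{--}$, and \eqref{eq:theta} gives the last claim.
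\end{proof}

\paragraph{Remark.} Taking $S=[n]\setminus\{u,v\}$ recovers the fact that $N_2(u)$ is exactly the Markov blanket of $u$ among the observed variables.

\section{Algorithm}
Algorithm \ref{algo:main} uses one statistic. Given a batch $\mathcal B$ of samples and a set $S$, group the samples by their value on $S$. Within each group, pair the first sample with the second, the third with the fourth, and so on. At most $2^{|S|}$ samples stay unpaired. For distinct $u,v\notin S$, define
\[
D_{uv}(x,x')=\frac{(x_u-x'_u)(x_v-x'_v)}{4}\in\{-1,0,1\},\qquad
W_{\mathcal B}(u,v|S)=\prod_{\text{pairs }(x,x')}\big(1+\theta D_{uv}(x,x')\big).
\]
The parameters of the algorithm are
\[
R=\Big\lceil\frac{2^{16}}{\theta^2q^4}\Big\rceil,\qquad r=\lceil4\ell\rceil,\qquad L=2^R+\Big\lceil\frac{600\,\ell}{\kappa R}\Big\rceil,\qquad L'=2^{2R}+\Big\lceil\frac{256\,\ell}{\kappa}\Big\rceil.
\]

\begin{algorithm}[ht]
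\caption{\textsc{WeightedNbhd}: learn the two-hop neighborhood of $u$}\label{algo:main}
\textbf{Input} Node $u$, batches $\mathcal B_1,\dots,\mathcal B_R$ of $L$ samples each, a batch $\mathcal B'$ of $L'$ samples\\
\textbf{Output} An estimate of $N_2(u)$
\begin{algorithmic}[1]
\STATE If $n-1\le R$, set $A:=[n]\setminus\{u\}$ and go to the pruning step
\FOR{each of $r$ runs, using the same batches and independent random draws}
\STATE Set $S:=\emptyset$ and $w(v):=1$ for all $v\ne u$
\FOR{$t=1,\dots,R$}
\STATE Set $w(v):=w(v)\,W_{\mathcal B_t}(u,v|S)$ for all $v\notin S\cup\{u\}$
\STATE Draw $v_t\notin S\cup\{u\}$ with probability proportional to $w(v_t)$, and add it to $S$
\ENDFOR
\ENDFOR
\STATE Let $A$ be the set of nodes that lie in the final $S$ in more than $r/2$ runs
\STATE \emph{Pruning step}: return $\{v\in A: W_{\mathcal B'}(u,v|A\setminus\{v\})\ge1/\delta\}$
\end{algorithmic}
\end{algorithm}

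\begin{theorem}\label{thm:main}
For every $(\alpha,\lambda)$-locally consistent RBM, each of the following recovers all the sets $N_2(u)$ with probability at least $1-\zeta$.
\begin{enumerate}
\item[(a)] Algorithm \ref{algo:main}, run at every node on the same batches. It uses $M\le856\,\ell/\kappa+2^{2R+1}$ samples and total time $O((R+\ell)Mn^2)$.
\item[(b)] An algorithm that uses
\[
M=O(\ell/\kappa)=O\big(e^{8\lambda}\alpha^{-4}\log(n/\zeta)\big)
\]
samples and total time $O((R+\ell)Mn^2)+\Gamma$, where $\Gamma$ depends only on $\alpha,\lambda$.
\end{enumerate}
All the hidden constants are absolute.
\end{theorem}
\begin{proof}
We first bound the moments of one score and the total covariance along any sequence of added nodes. We then show that most runs collect all of $N_2(u)$ and that pruning is correct, which proves (a). Part (b) needs one further estimator for small dimensions.

\paragraph{Moments of the Score.}
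A score can be large on average only if there is conditional covariance, while the score of a neighbor is rarely small.

\begin{lemma}\label{lem:score}
Fix $u,v,S$, let $\mathcal B$ consist of $k\ge2^{|S|+1}$ independent samples, and let $W=W_{\mathcal B}(u,v|S)$. Then $\E[W]\le\exp\big(\tfrac12\theta k\,\cavg(u,v|S)\big)$. If $v\in N_2(u)$, then $\E[1/W]\le\exp(-\kappa k/32)$.
\end{lemma}
\begin{proof}
Condition on the values $x^{(1)}_S,\dots,x^{(k)}_S$ of the samples on $S$. This fixes the pairs and leaves them independent. There are at least $(k-2^{|S|})/2\ge k/4$ of them. For a pair with value $x_S$, the variable $D=D_{uv}$ equals $1$ with probability $a=2P_{++}P_{--}$ and $-1$ with probability $b=2P_{+-}P_{-+}$. Hence $\E[1+\theta D]=1+\frac\theta2\cov(u,v|x_S)$. All conditional covariances lie in $[0,1]$, so the conditional expectation of $W$ is at most
\[
\prod_{i=1}^k\exp\Big(\frac\theta4\cov(u,v|x_S^{(i)})\Big)\le\prod_{i=1}^k\Big(1+\frac\theta2\cov(u,v|x_S^{(i)})\Big).
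\]
The factors on the right are independent, and taking expectations gives the first claim.

If $v\in N_2(u)$, then Lemma \ref{lem:odds} and \eqref{eq:theta} give $a\ge q^2/8$ and $b\le(1-3\theta)a$. Therefore
\[
\E\Big[\frac1{1+\theta D}\Big]=1-\frac{a\theta}{1+\theta}+\frac{b\theta}{1-\theta}\le1-a\theta(1-\theta)+a\theta(1-2\theta)=1-a\theta^2\le e^{-\kappa/8}.
\]
Multiplying over at least $k/4$ pairs gives the second claim.
\end{proof}

\paragraph{Total Covariance.}
The next lemma is the variance form of the entropy argument in \cite{bresler15,goel19}.

\begin{lemma}\label{lem:budget}
Let $v_1,\dots,v_T$ be distinct nodes other than $u$, and let $S_t=\{v_1,\dots,v_t\}$. Then $\sum_{t=1}^T\cavg(u,v_t|S_{t-1})^2\le1$.
\end{lemma}
\begin{proof}
Let $\mu_t=\E[X_u\mid X_{S_t}]$. Then
\[
\cavg(u,v_t|S_{t-1})=\E[(X_u-\mu_{t-1})X_{v_t}]=\E[(\mu_t-\mu_{t-1})X_{v_t}],
\]
whose square is at most $\E[(\mu_t-\mu_{t-1})^2]$. Martingale increments are orthogonal, so these terms sum to at most $1$.
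\end{proof}

\paragraph{Upper Bound on the Total Weight.}
Assume $n-1>R$, since otherwise $A\supseteq N_2(u)$ trivially. Fix $u$ and one run. Let $S_t$ and $w_t$ be the set and the weights after round $t$, and let $U_t=[n]\setminus(S_{t-1}\cup\{u\})$. Put $\Phi_0=n-1$, and for $t\ge1$ and $v\in U_t$ define
\[
\Phi_t=\sum_{v'\in U_t}w_t(v'),\qquad p_t(v)=\frac{w_t(v)}{\Phi_t},\qquad c_t(v)=\cavg(u,v|S_{t-1}).
\]
The node $v_t$ is drawn from $p_t$. Let
\[
G=\sum_{t=1}^R\sum_{v\in U_t}p_t(v)c_t(v),\qquad
Z_t=\frac1{\Phi_{t-1}}\sum_{v\in U_t}w_{t-1}(v)\,W_{\mathcal B_t}(u,v|S_{t-1})\,e^{-\theta Lc_t(v)/2}.
\]
Let $\mathcal F_t$ be generated by the first $t$ batches and the first $t$ draws of this run. The batch $\mathcal B_t$ is independent of $\mathcal F_{t-1}$, and $L\ge2^{|S_{t-1}|+1}$. Also $\sum_{v\in U_t}w_{t-1}(v)\le\Phi_{t-1}$. So Lemma \ref{lem:score} gives $\E[Z_t\mid\mathcal F_{t-1}]\le1$. By Markov's inequality, $\prod_tZ_t\le1/\delta$ except with probability $\delta$. On the other hand, Jensen's inequality gives
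\[
Z_t=\frac{\Phi_t}{\Phi_{t-1}}\sum_{v\in U_t}p_t(v)e^{-\theta Lc_t(v)/2}\ge\frac{\Phi_t}{\Phi_{t-1}}\exp\Big(-\frac{\theta L}2\sum_{v\in U_t}p_t(v)c_t(v)\Big).
\]
Multiplying over $t$, we get, except with probability $\delta$,
\begin{equation}\label{eq:upper}
\Phi_R\le\frac n\delta\,e^{\theta LG/2}.
\end{equation}

\paragraph{Lower Bound on the Weight of a Neighbor.}
Fix $v\in N_2(u)$. By Lemma \ref{lem:score}, the products
\[
\prod_{s\le t:\ v\in U_s}\frac{e^{\kappa L/32}}{W_{\mathcal B_s}(u,v|S_{s-1})},\qquad t=0,\dots,R,
\]
form a non-negative supermartingale for $(\mathcal F_t)$ that starts at $1$. So, except with probability $\delta$,
\begin{equation}\label{eq:lower}
v\in S_R\qquad\text{or}\qquad \Phi_R\ge w_R(v)\ge\delta\,e^{\kappa LR/32}.
\end{equation}
Except with probability $n^2r\delta$, the statements \eqref{eq:upper} and \eqref{eq:lower} hold for all $u$, all runs and all $v\in N_2(u)$.

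\paragraph{Recovery of the Two-hop Neighborhood.}
Call a run \emph{good} if $G\le8\sqrt R$. Condition on arbitrary values of all the batches, so that only the draws are random. Since $v_t$ has law $p_t$ given the earlier draws,
\[
\E[G\mid\text{batches}]=\E\Big[\sum_{t=1}^Rc_t(v_t)\ \Big|\ \text{batches}\Big]\le\sqrt R.
\]
The inequality holds for every sequence of draws, by Lemma \ref{lem:budget} and Cauchy--Schwarz. Lemma \ref{lem:odds} gives $G\ge0$, so each run is good with conditional probability at least $7/8$. The runs are independent given the batches. By Hoeffding's inequality, except with probability $ne^{-r/4}$, more than half of the runs are good for every $u$.

Suppose that a good run satisfies \eqref{eq:upper} and \eqref{eq:lower} but misses some $v\in N_2(u)$. Then
\[
\frac{\kappa LR}{32}\le\log\frac n{\delta^2}+4\theta L\sqrt R\le9\ell+\frac{\kappa LR}{64},
\]
where we used $\sqrt R\ge256\,\theta/\kappa$. This gives $LR\le576\,\ell/\kappa$, contrary to the choice of $L$. So every good run contains $N_2(u)$, and $A\supseteq N_2(u)$. Each run selects $R$ nodes, so $|A|<2R$.

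\paragraph{Pruning.}
Suppose that $A\supseteq N_2(u)$ and that $\mathcal B'$ is independent of $A$ and has at least $\max\{2^{|A|},256\,\ell/\kappa\}$ samples. Let $v\in A$ and $W=W_{\mathcal B'}(u,v|A\setminus\{v\})$. If $v\notin N_2(u)$, then $\cavg(u,v|A\setminus\{v\})=0$. So $\E[W]\le1$, and $v$ is kept with probability at most $\delta$. If $v\in N_2(u)$, then $\E[1/W]\le e^{-8\ell}=\delta^2$, and $v$ is removed with probability at most $\delta$.

Since $r+1\le e^{2\ell}$, the total failure probability is at most
\[
n^2(r+1)\delta+ne^{-r/4}\le\zeta^2/16+\zeta/4\le\zeta.
\]
The number of samples is $M=RL+L'\le856\,\ell/\kappa+2^{2R+1}$. One round takes time $O(Ln)$, including forming the pairs by radix sort, so the runs for one node take time $O(\ell Mn)$. Pruning takes time $O(RL'n)$ per node. This proves (a).

\paragraph{Small Dimension.}
If $\ell\ge2^{2R+1}$, then (a) uses at most $857\,\ell/\kappa$ samples, and (b) follows. Otherwise we use the next lemma, which is proved in the appendix.

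\begin{lemma}\label{lem:exhaustive}
For all $n$ and $\zeta$, the sets $N_2(u)$ can be recovered with probability at least $1-\zeta$ from $M=O(\ell/\kappa)$ samples in time $M\,n^{O((1+\lambda)\lambda^2/\alpha^2)}$.
\end{lemma}

When $\ell<2^{2R+1}$, both $n$ and $M$ are bounded in terms of $\alpha$ and $\lambda$. The running time in Lemma \ref{lem:exhaustive} is then at most some $\Gamma=\Gamma(\alpha,\lambda)$, which proves (b).
\end{proof}

\section{A Subquadratic Algorithm}
With polynomially more samples, the greedy step of \cite{goel19} can be carried out approximately for all nodes at once. Fix $\omega\in[9/4,3]$ such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations.

\begin{theorem}\label{thm:fast}
For every $\eta>0$ there are a constant $C$ and an algorithm that, for every $(\alpha,\lambda)$-locally consistent RBM, recovers all the sets $N_2(u)$ with probability at least $1-\zeta$. It uses at most $\kappa^{-C}\ell$ samples and time $(\ell/\kappa)^Cn^{2\omega/3+\eta}+\Gamma'$, where $\Gamma'$ does not depend on $n$ or $\zeta$.
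\end{theorem}

Taking $\omega=2.376$ \cite{cw} and small $\eta$ gives an exponent below $1.59$. The bound $9/4$ on the matrix multiplication exponent in the preprint \cite{openai} would give every exponent above $3/2$.

The algorithms of \cite{valiant,kkk} need most pairs of vectors to be weakly correlated, which can fail in an RBM at low temperature. The following lemma, proved in the appendix, has no such assumption.

\begin{lemma}\label{lem:search}
For every $\eta>0$ there is a constant $C_0\ge1$ with the following property. Let $\tau\in(0,1/2]$ and $\sigma=\tau^{C_0}$. We are given vectors $a_u,b_v\in[-1,1]^k$ for $u,v\in[n]$, and for each $u$ a set of at most $s$ forbidden indices $v$; the others are allowed. Put $c(u,v)=\langle a_u,b_v\rangle/k$. In time $\poly(k,s,\ell,1/\tau)\,n^{2\omega/3+\eta}$, a randomized algorithm returns for each $u$ either nothing or an allowed $v$ with $|c(u,v)|\ge\sigma$. With probability at least $1-\delta$, it returns an index for every $u$ that has an allowed $v$ with $|c(u,v)|\ge\tau$.
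\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Let $\tau=\theta q^2/4\ge\kappa$, let $\sigma=\tau^{C_0}$, and let $R'=\lfloor\sigma^{-2}\rfloor+1$. If $\ell<2^{R'}$, use Lemma \ref{lem:exhaustive}. Otherwise, start with $S_u=\emptyset$ for all $u$ and perform $R'$ rounds. Each round uses a fresh batch of $k=\lceil C_1\ell/\sigma^2\rceil$ samples, where $C_1$ is a large constant.

In a round, let $b_v\in\{\pm1\}^k$ list the values of $X_v$ in the batch. For each $u$, pair the samples according to $S_u$. Give $a_u$ the entries $(x_u-x_u')/2$ and $(x_u'-x_u)/2$ at the two positions of a pair $(x,x')$, and $0$ at unpaired positions. Then $c(u,v)=\frac2k\sum_{\text{pairs}}D_{uv}$. Apply Lemma \ref{lem:search} with forbidden sets $S_u\cup\{u\}$, and add to each $S_u$ the index returned for $u$, if any.

\paragraph{Accuracy of the Estimates.}
Fix $u$ and an allowed $v$, and write $S=S_u$. Given the values of the samples on $S$, the pairs are independent, and the mean of $c(u,v)$ is within $2^{R'}/k\le\sigma^2/C_1$ of $\frac1{2k}\sum_{i=1}^k\cov(u,v|x^{(i)}_S)$. The latter is an average of independent bounded terms with mean $\frac12\cavg(u,v|S)$. Two applications of Hoeffding's inequality give, except with probability $\delta$,
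\[
\big|c(u,v)-\tfrac12\cavg(u,v|S_u)\big|\le\sigma/2.
\]
Assume that this holds in all rounds for all such $u,v$, and that all the searches succeed.

\paragraph{Recovery of the Two-hop Neighborhood.}
Every node added to $S_u$ has $\cavg(u,v|S_u)\ge\sigma$ when it is added. By Lemma \ref{lem:budget}, fewer than $R'$ nodes are added, so in some round nothing is returned for $u$. Any $v\in N_2(u)\setminus S_u$ has $\cavg(u,v|S_u)\ge3\tau$ by Lemma \ref{lem:odds}, and hence $c(u,v)\ge\tau$. So $S_u\supseteq N_2(u)$ in that round. Finish with the pruning step of Algorithm \ref{algo:main}, using $A=S_u$ and $\lceil256\,\ell/\kappa\rceil\ge2^{R'}$ fresh samples.

Since $R'\le\ell$, the failure probability is at most $(R'n^2+R'+n^2)\delta\le\zeta$. The bounds on samples and time follow from $R',1/\sigma\le\kappa^{-O(C_0)}$ and $\kappa\le1/64$.
\end{proof}

\section{Hardness of Learning from Fewer Samples}
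To show that Theorem \ref{thm:main}(b) is tight, we hide a single edge among independent variables, as was done for Ising models in \cite{sw}. We use the external fields to saturate both endpoints and the latent node between them.

\begin{theorem}\label{thm:lower}
Let $0<\alpha\le1$, $\lambda\ge2\alpha$, $n\ge2$ and $\zeta\le1/4$. Suppose an algorithm recovers all two-hop neighborhoods from $M$ samples with probability at least $1-\zeta$, for every $(\alpha,\lambda)$-locally consistent RBM with $J,h,g\ge0$. Then $M=\Omega(e^{8\lambda}\alpha^{-4}\log(n/\zeta))$, with an absolute constant.
\end{theorem}
\begin{proof}
For a pair $\{u,v\}$, define a model $Q_{uv}$ with one latent node. This node has field $g=\lambda-2\alpha$ and is joined to $u$ and $v$ with weight $\alpha$. Set $h_u=h_v=\lambda-\alpha$. By \eqref{eq:field}, the common mean $\mu$ of $X_u$ and $X_v$ lies in $[\tanh g,\tanh\lambda]$. Give every other observed node the field $\tanh^{-1}\mu$. Let $Q_0$ be the model with no edges and all means equal to $\mu$. All of these models are in the stated class.

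Let $P$ be the table of $(X_u,X_v)$ under $Q_{uv}$. Its odds ratio is
\[
\frac{P_{++}P_{--}}{P_{+-}P_{-+}}=\frac{\cosh(g+2\alpha)\cosh(g-2\alpha)}{\cosh^2g}=1+\frac{\sinh^2(2\alpha)}{\cosh^2g}.
\]
The covariance is non-negative, so $P_{+-},P_{-+}\le(1-\mu^2)/4$. The correlation coefficient $\varrho$ of $X_u$ and $X_v$ therefore satisfies
\[
0\le\varrho=\frac{4P_{+-}P_{-+}}{1-\mu^2}\cdot\frac{\sinh^2(2\alpha)}{\cosh^2g}\le\frac{\sinh^2(2\alpha)}{4\cosh^4g}\le4e^8\sqrt\kappa.
\]
The last step uses $\sinh(2\alpha)\le4\alpha$ and $\cosh\lambda\le e^2\cosh g$, which hold for $\alpha\le1$. The likelihood ratio of one sample is
\[
\frac{Q_{uv}(x)}{Q_0(x)}=1+\varrho\,\frac{(x_u-\mu)(x_v-\mu)}{1-\mu^2},
\]
and its second moment under $Q_0$ is $1+\varrho^2$.

Let $E_{uv}$ be the event that the algorithm reports $\{u,v\}$ as the only two-hop pair. These events are disjoint, and each is an error under $Q_0$. So some pair has $\Pr_{Q_0}[E_{uv}]\le\zeta/\binom n2\le2\zeta/n$. By Cauchy--Schwarz,
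\[
\frac9{16}\le\Pr\nolimits_{Q_{uv}}[E_{uv}]^2\le(1+\varrho^2)^M\cdot\frac{2\zeta}n.
\]
Since $n/\zeta\ge8$, we get $M\varrho^2\ge\log\frac{9n}{32\zeta}\ge\frac13\log\frac n\zeta$. Hence $M=\Omega(\kappa^{-1}\log(n/\zeta))$.
\end{proof}

\section{Conclusions and Open Problems}
For $\alpha\le1$, structure learning of locally consistent RBMs has sample complexity $\Theta(e^{8\lambda}\alpha^{-4}\log(n/\zeta))$, whether or not the external fields are consistent. This rate is attained in time nearly quadratic in $n$, and a larger polynomial factor in the sample size allows subquadratic time.

Two computational questions remain. The first is whether the additive term $\Gamma$ can be made polynomial in $e^\lambda/\alpha$. The obstacle for our method is that pairing samples that agree on $S$ may require about $2^{|S|}$ samples. The second is whether a single algorithm can have the optimal sample size and run in time $O_{\alpha,\lambda}(n^{2-c})$ for an absolute constant $c>0$.

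\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma \ref{lem:exhaustive}]
We fit the conditional means on one set of samples and test products of residuals on a second set. Put $\varepsilon=\theta q^2/1000$, $d=\lfloor\lambda/\alpha\rfloor\ge2$ and $d_1=\min\{d,n\}$. Write $\|\cdot\|$ for the $L^2$ norm under the law of $X$, and let $\mu_u=\tanh F_u$.

\paragraph{A Finite Class.}
Every node of the RBM has degree at most $d$. So \eqref{eq:field} involves at most $d$ latent nodes, each with at most $d_1$ weights. Together with the fields, these are at most $1+d(d_1+1)\le2dd_1$ parameters, and $F_u(x)$ is $1$-Lipschitz in each of them.

Let $\beta=\sqrt\varepsilon/(2d^2)$. Let $\mathcal G_u$ consist of all functions $\tanh F$, where $F$ has this form and its parameters lie in $\beta\mathbb Z\cap[-\lambda,\lambda]$. Say that such a function \emph{avoids} $v$ if it has no non-zero weight on $x_v$. Rounding the true parameters toward zero gives $\phi_u^*\in\mathcal G_u$ with $\|\phi_u^*-\mu_u\|^2\le\varepsilon$, and $\phi^*_u$ avoids every $v\notin N_2(u)\cup\{u\}$.

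Each parameter has at most $3\lambda/\beta=O(d^3e^{3\lambda})$ values and at most $n$ choices of index. Also $d_1\log d=O(d\log n)$, because $x/\log x$ is increasing for $x\ge e$. Hence
\[
\log|\mathcal G_u|\le2dd_1\log(3n\lambda/\beta)=O\big(d^2(1+\lambda)\log n\big).
\]

\paragraph{Fitting.}
For $\phi\in\mathcal G_u$, let $\xi=(X_u-\phi)^2-(X_u-\mu_u)^2$. Its mean is $e(\phi):=\|\phi-\mu_u\|^2$, and it satisfies $|\xi|\le4$ and $\E[\xi^2]\le16e(\phi)$. Let $\hat e(\phi)$ be its empirical mean on $M_1$ samples. By Bernstein's inequality,
\begin{equation}\label{eq:fit}
|\hat e(\phi)-e(\phi)|\le(e(\phi)+\varepsilon)/2
\end{equation}
except with probability $2\exp(-\Omega(M_1\varepsilon))$. So \eqref{eq:fit} holds for all $u$ and $\phi$, with probability at least $1-\zeta/2$, for a sample size
\[
M_1=O\Big(\frac{d^2(1+\lambda)\ell}{\varepsilon}\Big)=O\Big(\frac{\lambda^2(1+\lambda)}{\cosh^2\lambda}\cdot\frac\ell\kappa\Big)=O(\ell/\kappa).
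\]
Assume this event. Call $\phi\in\mathcal G_u$ \emph{admissible} if its empirical squared loss is within $3\varepsilon$ of the minimum over $\mathcal G_u$. That loss differs from $\hat e(\phi)$ by a term that does not depend on $\phi$. By \eqref{eq:fit}, we have $\hat e(\phi_u^*)\le2\varepsilon$, and $\hat e(\phi)\ge-\varepsilon/2$ for all $\phi$. So $\phi^*_u$ is admissible. Moreover, every admissible $\phi$ has $\hat e(\phi)\le5\varepsilon$, and hence $e(\phi)\le11\varepsilon$.

\paragraph{Testing a Pair.}
Fix $u\ne v$. If no admissible function for $u$ avoids $v$, or no admissible function for $v$ avoids $u$, declare the pair to be two-hop neighbors. This is correct, since $\phi_u^*$ and $\phi_v^*$ are admissible. Otherwise choose admissible functions $\phi_u$ avoiding $v$ and $\phi_v$ avoiding $u$, and set
\[
T=(X_u-\phi_u)(X_v-\phi_v),\qquad \psi=T-\frac\theta8T^2.
\]
Declare the pair to be two-hop neighbors if and only if the mean of $\psi$ on $M_2$ fresh samples is positive.

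To analyze this test, let $S=[n]\setminus\{u,v\}$. For $i\in\{u,v\}$, let $\nu_i=\E[X_i\mid X_S]$ and $\sigma_i^2=1-\nu_i^2$. Since $\phi_i$ is a function of $X_S$ and $\nu_i=\E[\mu_i\mid X_S]$, we have $\|\phi_i-\nu_i\|^2\le11\varepsilon$. Define
\[
T_0=(X_u-\nu_u)(X_v-\nu_v),\qquad c=\E[T_0]=\cavg(u,v|S),\qquad s=\E[\sigma_u^2\sigma_v^2]\ge q^2.
\]
Then
\[
|\E[T]-c|=\big|\E[(\nu_u-\phi_u)(\nu_v-\phi_v)]\big|\le11\varepsilon,\qquad\|T-T_0\|^2\le176\varepsilon.
\]
The second bound follows from $|T-T_0|\le2|\phi_u-\nu_u|+2|\phi_v-\nu_v|$. The identity $(X_i-\nu_i)^2=\sigma_i^2-2\nu_i(X_i-\nu_i)$ gives
\[
\E[T_0^2]=s+4\,\E[\nu_u\nu_v\cov(u,v|X_S)].
\]

Suppose $v\in N_2(u)$. Lemma \ref{lem:odds} gives $c\ge\frac34\theta s$. Hence $\varepsilon\le c/750$ and $\E[T_0^2]\le s+4c\le2c/\theta$. It follows that
\[
\E[T^2]\le\frac{4c}\theta+352\varepsilon\le\frac{5c}\theta,\qquad\E[\psi]\ge c-11\varepsilon-\frac58c\ge\frac c4.
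\]
Suppose $v\notin N_2(u)$. Then $c=0$, $\E[T_0^2]=s$ and $\varepsilon\le\theta s/1000$. It follows that
\[
0.4s\le\frac s2-176\varepsilon\le\E[T^2]\le2s+352\varepsilon\le3s,\qquad\E[\psi]\le11\varepsilon-\frac{\theta s}{20}\le-\frac{\theta s}{30}.
\]

In both cases $\E[\psi]$ has the correct sign, $|\E[\psi]|\ge\theta q^2/30$, and $\E[T^2]\le90|\E[\psi]|/\theta$. Also $|\psi|\le2|T|\le8$. By Bernstein's inequality, the test errs with probability at most
\[
\exp\big(-\Omega(M_2\theta|\E[\psi]|)\big)\le\exp(-\Omega(M_2\kappa)).
\]
So $M_2=O(\ell/\kappa)$ samples make all the tests correct with probability at least $1-\zeta/2$. The running time is dominated by enumerating the classes $\mathcal G_u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:search}]
Let $H=\lceil2/\eta\rceil$ and $K=2H+1$. Let $\Lambda=C_2\ell$, where $C_2$ is large in terms of $\eta$. The proof involves $O_\eta(n^{O(1)})$ random events, each failing with probability $e^{-\Omega(\Lambda)}$, so all of them hold with probability at least $1-\delta$. The algorithm stops if it exceeds its time bound. We write $O^*$ to hide factors $\poly(k,s,\ell,1/\tau)$ whose degree depends on $\eta$.

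The first two steps are the method of \cite{valiant}, with the Cartesian sampling and two-level listing of \cite{kkk}. We include them because we have no bound on inner products within either family. In these steps $\rho\in[\tau^{K^H},\tau]$ is a threshold. A pair is \emph{heavy} if $|c(u,v)|\ge\rho$ and \emph{light} if $|c(u,v)|<\rho^K$.

\paragraph{Detection.}
Take at most $N\le n$ vectors from each family, and split each side into at most $\gamma^2$ groups of size at most $\gamma=\lceil N^{1/3}\rceil$. A \emph{block} is a pair of groups, one from each side. We claim that in time $O^*(N^{2\omega/3+1/H})$ we can flag every block that contains a heavy pair, while flagging no block whose pairs are all light.

Let $p$ be the least integer with $\rho^{(K-1)p}\le1/(16\sqrt\gamma)$. Put $\Delta=\rho^p/(16\sqrt\gamma)$ and $T=\lceil\Lambda/\Delta^2\rceil$. By the minimality of $p$,
\[
\gamma\le T=O\big(\Lambda\rho^{-2}\gamma^{1+1/(K-1)}\big).
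\]
Sample $T$ independent uniform tuples from $[k]^p$. Let $\tilde a_u,\tilde b_v\in[-1,1]^T$ list the products of the entries of $a_u,b_v$ along these tuples. By Hoeffding's inequality, $\tilde c(u,v)=\langle\tilde a_u,\tilde b_v\rangle/T$ is within $\Delta$ of $c(u,v)^p$ for all pairs. So heavy pairs have $\tilde c^{\,2}\ge\rho^{2p}/2$, and light pairs have $\tilde c^{\,2}\le4\Delta^2=\rho^{2p}/(64\gamma)$.

Draw independent uniform signs $\epsilon_u,\epsilon'_v$. For each block, with sums ranging over its two groups, compute
\[
\Sigma=\sum_{u,v}\epsilon_u\epsilon_v'\,\tilde c(u,v)^2=\frac1{T^2}\Big\langle\sum_u\epsilon_u\,\tilde a_u\otimes\tilde a_u,\ \sum_v\epsilon'_v\,\tilde b_v\otimes\tilde b_v\Big\rangle.
\]
If the block contains a heavy pair $(u,v)$, then $\tilde c(u,v)^2$ is the average of $\epsilon_u\epsilon'_v\Sigma$ over the four values of $(\epsilon_u,\epsilon_v')$, whatever the other signs are. So $|\Sigma|\ge\rho^{2p}/2$ with probability at least $1/4$. If all its pairs are light, then $\E[\Sigma^2]\le\rho^{4p}/64^2$, and this probability is at most $2^{-10}$. Repeat with fresh signs $\lceil\Lambda\rceil$ times, and flag the blocks for which $|\Sigma|\ge\rho^{2p}/2$ in at least one eighth of the trials.

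For one group, the sum of tensor squares is a product of matrices with all dimensions at most $T$. There are at most $2T^2$ groups, so these sums cost $O(T^{2+\omega})$. All the values $\Sigma$ then come from one product of matrices with dimensions at most $T^2$, which costs $O(T^{2\omega})$. Forming the vectors $\tilde a_u,\tilde b_v$ costs $O(NTp)=O^*(T^4)$. The total is $O^*(T^{2\omega})=O^*(N^{2\omega/3+1/H})$, as claimed.

\paragraph{Listing.}
Suppose that at most $Q$ pairs are not light. Run detection with $N=n$, and then again inside each flagged block with $N=\lceil n^{1/3}\rceil$. At each of the two levels, at most $Q$ blocks are flagged in total. Compute $c(u,v)$ directly for the $O(n^{2/9})$ pairs in each block flagged at the second level. This lists all heavy pairs in time
\begin{equation}\label{eq:list}
O^*\big(n^{2\omega/3+1/H}+Q\,n^{2\omega/9+1/H}\big).
\end{equation}

\paragraph{Removing the Sparsity Assumption.}
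Let $\rho_j=\tau^{K^{H-j}}$ for $0\le j\le H$. Thus $\rho_{j-1}=\rho_j^K$ and $\rho_H=\tau$. Set $C_0=K^H$, so that $\sigma=\rho_0$. Call $u$ \emph{open} until an index has been returned for it.

In stage $j=1,\dots,H$, form a set $V_j$ by including each $v$ independently with probability $\min\{1,\Lambda n^{j/H-1}\}$. Run the listing step with $\rho=\rho_j$ on the open nodes $u$ and the indices in $V_j$. For each open $u$ that is listed with an allowed $v$, return one such $v$.

We claim that after stage $j$, every open $u$ has at most $n^{1-j/H}$ allowed indices with $|c(u,v)|\ge\rho_j$. This is trivial for $j=0$. Suppose that it holds after stage $j-1$. By a Chernoff bound, each open $u$ has at most $2\Lambda n^{1/H}$ allowed indices in $V_j$ with $|c(u,v)|\ge\rho_{j-1}$. So the listing step applies with $Q=n(s+2\Lambda n^{1/H})$. If $u$ has more than $n^{1-j/H}$ allowed indices with $|c(u,v)|\ge\rho_j$, then $V_j$ contains one of them except with probability $e^{-\Lambda}$, and an index is returned for $u$. This proves the claim.

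Since $V_H=[n]$, no $u$ that has an allowed $v$ with $|c(u,v)|\ge\tau$ is open at the end. Finally, $\omega\ge9/4$ gives $1+2\omega/9\le2\omega/3$. By \eqref{eq:list}, each stage therefore takes time $O^*(n^{2\omega/3+2/H})$, and $2/H\le\eta$.
\end{proof}

\end{document}
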